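\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An elementary proof of the limit theorem for p-values\\
of tests for random number generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical tests for a random number generator are considered, where the
generator is a stationary ergodic binary source of entropy $h$. A theorem of
Ryabko says that $-\log\pi(x_1\dots x_n)/n$ tends to $1-h$ with probability~1,
both when $\pi$ is the p-value of the Neyman--Pearson test and when it is the
p-value of a certain test which does not depend on the source. The known proofs
rest on the Shannon--McMillan--Breiman theorem and on the existence of universal
codes.

We give a short proof from the definitions. It uses neither of these results, and
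it quotes no ergodic theorem and no martingale theorem. The main step is to
minimise the logarithm of the rank of a word over all ways of cutting the word
into pieces. The minimum is subadditive and satisfies the Kraft inequality, so a
bound on its mean becomes a bound with probability~1.
\end{abstract}

\section{Introduction}

A random number generator (RNG) should produce independent fair bits, and
statistical tests are used to check whether it does. There are many tests and the
time for running them is limited, so one needs a way to compare them. In the
time-adaptive scheme of Ryabko \cite{R20}, tests are compared by the ratio
$-\log\pi/n$, where $\pi$ is the p-value and $n$ is the length of the sample. The
scheme is justified by Theorem~1 of \cite{R20} (see also \cite{R19}). For a
stationary ergodic RNG of entropy $h$, the ratio for the most powerful test tends
to $1-h$, and one test attains this limit for all such RNGs at once.

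How much is needed to prove this? The arguments in the preprints \cite{R20,R19}
start from the Shannon--McMillan--Breiman (SMB) theorem and a universal code, and
estimate subsets of the typical set for each fixed $n$. The shortest route known
to us goes through the work of Kontoyiannis and Verd\'u on one-to-one codes
\cite[Theorems 10 and 11]{KV}. It takes a few lines once the SMB theorem and a
universal code are granted. But these two results hold nearly all of the
difficulty. In fact, \cite[Theorem 10]{KV} shows that the statement about the
most powerful test is equivalent to the SMB theorem.

We prove the theorem without them. The proof consists of one lemma on subadditive
functions and three short steps, and the only results quoted are Jensen's
inequality and the Borel--Cantelli lemma. The theorem is stated in Section~2, and
Section~3 compares the proof with the known ones. The test is described in
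Appendix~1, and the whole proof is in Appendix~2.

Most of the ingredients are known. The lemma is a special case of one half of
Kingman's theorem \cite{Kin}. We prove it by the cutting argument of Katznelson
and Weiss \cite{KW} and Steele \cite{St} and, as Avila and Bochi \cite{AB} do,
let it replace Birkhoff's theorem. The idea of getting almost sure coding
converses from an ergodic theorem of subadditive type is Kieffer's
\cite{Kie89,Kie91}, and Derriennic \cite{De} deduced the SMB theorem from an
extension of Kingman's theorem. These works are the closest to ours in method.
Mixtures of Markov models of all orders come from twice-universal coding
\cite{R84}. The harmonic sum of ranks is used in \cite{Ar} and, in the language
of codes, in \cite[Theorem 4]{KV}. Our Steps 2 and 3 are a form of the Markov
half of the sandwich argument of Algoet and Cover \cite{AC}. What we add is
Step~1, which turns the ranks of an arbitrary test into an exactly subadditive
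function. We have not seen this step elsewhere.

\section{Tests of randomness and their p-values}

\subsection{Notation}

Words are binary and nonempty, $|w|$ is the length of a word $w$, and
$\log=\log_2$. For a sequence $x=x_1x_2\dots$ we write $x^n=x_1\dots x_n$ and
$Tx=x_2x_3\dots$\,. The hypothesis $H_0$ says that $x^n$ is uniformly distributed
on $\{0,1\}^n$. Under the alternative, $x$ obeys a stationary ergodic measure
$\nu$. That is, $\nu(T^{-1}A)=\nu(A)$ for every event $A$, and $\nu(A)$ is 0 or 1
whenever $A$ and $T^{-1}A$ differ by a null set. We write $\nu(w)$ for the
probability that $x$ begins with $w$, and $\E$ for the mean with respect to
$\nu$. The Shannon entropy of $\nu$ is
\[
 h(\nu)=\lim_{n\to\infty}H_n/n,\qquad\text{where}\quad H_n=\E[-\log\nu(x^n)] .
\]

\subsection{The p-value and the rank}

A statistic is a real function $\sigma$ on words. The rank and the p-value of a
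word $w$ of length $n$ are
\begin{equation}\label{pv}
 R_\sigma(w)=|\{y\in\{0,1\}^n:\ \sigma(y)\ge\sigma(w)\}|,\qquad
 \pi_\sigma(w)=R_\sigma(w)/2^n .
\end{equation}
The Neyman--Pearson test against $\nu$ has the statistic $\sigma(w)=\nu(w)$. For
it we write $R_{NP}$ and $\pi_{NP}$. If $\sigma\ge0$ and
$\sum_{|y|=n}\sigma(y)\le1$, then clearly
\begin{equation}\label{count}
 R_\sigma(w)\le 1/\sigma(w).
\end{equation}

Definition (\ref{pv}) is the usual one, and it is the one with which the theorem
is stated in \cite{R19}. In \cite{R20} it is printed with $>$ in place of $\ge$.
We denote that variant by $\pi^{>}_\sigma$.

\subsection{The limit theorem}

\begin{theorem}[Ryabko \cite{R20,R19}]\label{main}
i) For every stationary ergodic $\nu$, with probability 1,
\[
 \lim_{n\to\infty}-\frac1n\log\pi_{NP}(x^n)=1-h(\nu).
\]
ii) There is one statistic $\tau$ such that, for every stationary ergodic $\nu$,
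with probability 1,
\[
 \lim_{n\to\infty}-\frac1n\log\pi_{\tau}(x^n)
 =\lim_{n\to\infty}-\frac1n\log\pi^{>}_{\tau}(x^n)=1-h(\nu).
\]
\end{theorem}

So part ii) holds with either definition of the p-value. Part i) has to be read
with (\ref{pv}), because it is false for $\pi^{>}_{NP}$. For example, let an RNG
output zeros and independent fair bits alternately, with a fair coin deciding
which comes first. This source is stationary and ergodic, and $h(\nu)=1/2$. For
even $n$ the word $0\dots0$ has probability $2^{-n/2}$, and every other possible
word has half of that. Hence, with probability 1, $\pi^{>}_{NP}(x^n)=2^{-n}$ for
all large even $n$, and the ratio equals 1 instead of tending to $1/2$.

\section{Conclusion}

Let us compare the complete proofs. The hard inequality is the lower bound on the
rank, which says that no test does better than $1-h(\nu)$. On the known route it
is transferred, by a Borel--Cantelli argument, from the lower bound in the SMB
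theorem. The usual proofs of that bound are of three kinds.
\begin{itemize}
\item The sandwich proof \cite{AC} extends the source to negative times,
conditions on the infinite past, and applies the martingale convergence theorem
and Birkhoff's theorem.
\item The subadditive proof \cite{De} needs a strengthening of Kingman's theorem,
because $-\log\nu(w)$ is not subadditive in general.
\item The covering proofs \cite{OW,Ho,Ta} count the words which can be almost
filled by pieces of high probability. This requires binomial estimates for the
positions of the gaps and the pieces, and the choice of several parameters.
\end{itemize}
Here both that bound and the transfer are replaced by Lemma~\ref{sub} and one
geometric series. The same lemma gives the upper bound, so no theorem on universal
codes is needed either. The SMB theorem itself comes out as a by-product (see the
comment at the end of Appendix~2).

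\section{Appendix 1. A test based on Markov predictors}

A predictor of order $k\ge1$ assigns to each $u\in\{0,1\}^k$ two positive
rational numbers $P(0|u)$ and $P(1|u)$ with sum 1. There are countably many
predictors. Denote them by $P_1,P_2,\dots$ and their orders by $k_1,k_2,\dots$\,.
For a word $w$ of length $n$ put
\[
 S_j(w)=\sum_{k_j<i\le n}-\log P_j(w_i\,|\,w_{i-k_j}\dots w_{i-1}),\qquad
 q(w)=\sum_{j\ge1}2^{-j-k_j-S_j(w)} .
\]
Summing over $w_n$, then over $w_{n-1}$, and so on, we get
$\sum_{|w|=n}2^{-S_j(w)}\le2^{k_j}$. Therefore
\begin{equation}\label{q}
 \sum_{|w|=n}q(w)\le1 .
\end{equation}
List the words of length $n$ with $0\dots01$ first and the others in order of
decreasing $q$, breaking ties lexicographically. Let $\tau(w)$ be minus the
position of $w$ in this list. (The special first word matters only for
$\pi_\tau^{>}$.) By (\ref{count}) and (\ref{q}),
\begin{equation}\label{tau}
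 R_\tau(w)\le 1+R_q(w)\le 2/q(w).
\end{equation}

\section{Appendix 2. Proofs}

Fix a stationary ergodic $\nu$ and put $h=h(\nu)$. A real function $L$ on words
is subadditive if $L(uv)\le L(u)+L(v)$ for all words $u,v$.

\begin{lemma}\label{sub}
If $L$ is subadditive, then, with probability 1,
\[
 \liminf_{n\to\infty}L(x^n)/n\ \ge\ \limsup_{n\to\infty}\E L(x^n)/n .
\]
\end{lemma}

\begin{proof}
Let $a$ be a rational number for which $A=\{x:\liminf L(x^n)/n<a\}$ has positive
probability. It is enough to show that $\limsup\E L(x^n)/n\le a$. Replacing
$L(w)$ by $L(w)-a|w|$, we may assume that $a=0$. Put $C=\max\{0,L(0),L(1)\}$.

Since $L(x^n)\le C+L(x_2\dots x_n)$, we have $T^{-1}A\subset A$. These two events
have the same probability, so $\nu(A)=1$ by ergodicity. The events
$B_m=\{x: L(x^l)>0\text{ for }l=1,\dots,m\}$ decrease to a set disjoint from $A$.
Hence $\nu(B_m)\to0$.

Cut $x^n$ into pieces from left to right. Suppose that $i<n$ letters have been
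cut off. If $i\le n-m$ and $T^ix\notin B_m$, cut off a piece of length at most
$m$ on which $L\le0$. Otherwise cut off one letter, on which $L\le C$.
Subadditivity gives
\[
 L(x^n)\le Cm+C\,|\{0\le i<n:\ T^ix\in B_m\}| .
\]
So $\E L(x^n)/n\le Cm/n+C\nu(B_m)$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{pv}), the ratio $-\frac1n\log\pi_\sigma(x^n)$ tends to $1-h$ exactly
when $\frac1n\log R_\sigma(x^n)$ tends to $h$.

\medskip\noindent
\emph{Step 1. The lower bound.} We show that for every statistic $\sigma$, with
probability 1,
\begin{equation}\label{low}
 \liminf_{n\to\infty}\frac1n\log R_\sigma(x^n)\ge h .
\end{equation}
Put
\[
 \ell(w)=\log R_\sigma(w)+4\log(|w|+1),\qquad
 L(w)=\min_{w=u_1\dots u_r}\big(\ell(u_1)+\dots+\ell(u_r)\big),
\]
where the minimum is over all ways of cutting $w$ into any number $r\ge1$ of
words. Then $L\le\ell$. Also $L$ is subadditive, because cuttings of $u$ and $v$
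together give a cutting of $uv$.

If the words of length $n$ are listed in order of decreasing $\sigma$, the $i$-th
one has rank at least $i$. Hence
$\sum_{|w|=n}1/R_\sigma(w)\le\sum_{i\le2^n}1/i\le n+1$. Summing over words of all
lengths, we get $\sum_w2^{-\ell(w)}\le\sum_{n\ge1}(n+1)^{-3}\le1/2$, and so
\[
 \sum_w2^{-L(w)}\le\sum_{r\ge1}\ \sum_{u_1,\dots,u_r}2^{-\ell(u_1)-\dots-\ell(u_r)}
 \le\sum_{r\ge1}2^{-r}=1 .
\]
By Jensen's inequality,
\[
 H_n-\E L(x^n)=\E\log\frac{2^{-L(x^n)}}{\nu(x^n)}
 \le\log\sum_{|w|=n}2^{-L(w)}\le0 .
\]
Now Lemma~\ref{sub} gives $\liminf\ell(x^n)/n\ge\liminf L(x^n)/n\ge h$ with
probability 1, which is (\ref{low}).

\medskip\noindent
\emph{Step 2. Part ii).} The terms of the sum $S_j(uv)$ are nonnegative, and they
include the terms of $S_j(u)$ and of $S_j(v)$. So $-S_j$ is subadditive, and by
Lemma~\ref{sub} and stationarity, with probability 1, for all $j$,
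\[
 \limsup_{n\to\infty}\frac{S_j(x^n)}n\le\lim_{n\to\infty}\frac{\E S_j(x^n)}n
 =-\sum_{|u|=k_j}\ \sum_{b\in\{0,1\}}\nu(ub)\log P_j(b|u)=:e_j .
\]
Take predictors of a fixed order $k$ with $P(b|u)\to\nu(ub)/\nu(u)$ whenever
$\nu(u)>0$. The corresponding values $e_j$ tend to $H_{k+1}-H_k$. Thus
$\inf_je_j\le H_{k+1}-H_k$ for every $k$. Averaging over $k=1,\dots,n$ and
letting $n\to\infty$, we get $\inf_je_j\le h$. Since $-\log q\le j+k_j+S_j$ for
every $j$, it follows that, with probability 1,
\begin{equation}\label{up}
 \limsup_{n\to\infty}-\frac1n\log q(x^n)\le h .
\end{equation}
By (\ref{tau}), (\ref{low}) and (\ref{up}), $\frac1n\log R_\tau(x^n)\to h$ with
probability 1.

The statistic $\tau$ has no ties, so $\pi^{>}_\tau=(R_\tau-1)/2^n$. This lies
between $\pi_\tau/2$ and $\pi_\tau$ on every word except $0\dots01$, and
$x^n=0\dots01$ holds for at most one $n$. Part ii) is proved.

\medskip\noindent
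\emph{Step 3. Part i).} By (\ref{q}), the words $w$ of length $n$ with
$\nu(w)<q(w)/n^2$ have total probability at most $1/n^2$. By the Borel--Cantelli
lemma and (\ref{count}), with probability 1, for all large $n$,
\begin{equation}\label{np}
 R_{NP}(x^n)\le1/\nu(x^n)\le n^2/q(x^n).
\end{equation}
By (\ref{low}) and (\ref{up}), $\frac1n\log R_{NP}(x^n)\to h$ with probability 1.
\end{proof}

\noindent\emph{Comment.} The middle term of (\ref{np}) is squeezed between the
other two. Hence $-\frac1n\log\nu(x^n)\to h$ with probability 1, which is the SMB
theorem.

Since (\ref{low}) holds for every statistic, the proof also covers two other
kinds of tests. First, breaking the ties of the Neyman--Pearson test by any rule
can only decrease the ranks, so part i) remains true after it. Second, consider
the statistic $\sigma(w)=|w|-|\phi(w)|$ of \cite{R20}, where the code $\phi$ is
injective on words of each length and $|\phi(x^n)|/n\to h$ with probability 1.
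Injectivity gives $R_\sigma(w)<2^{|\phi(w)|+1}$, so
$-\frac1n\log\pi_\sigma(x^n)\to1-h$ with probability 1 for every such code.

\end{document}
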